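# Undecidable Convergence of Moraru's Undamped Smooth Newton Method on Strictly Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moraru's method applies undamped Newton steps to a Karush-Kuhn-Tucker (KKT) system smoothed by two complementary functions $u,v$. The paper asks whether some choice of these functions makes the successful starting points recognizable. For every pair allowed by Moraru that is $C^3$ away from the origin, a strictly convex quadratic program with real data is constructed on which convergence from a rational starting point, in exact arithmetic, is undecidable. For $u(y)=v(-y)=\max(0,y)^p$ with an integer $p\ge2$, the data can be rational and the Hessian arbitrarily close to the identity. The unsmoothed method ($p=1$) then solves the same problem from every starting point in finitely many steps.

**Keywords:** quadratic programming, KKT conditions, smoothing, Newton method, undecidability.

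## 1 Introduction

Our subject is the problem

$$\begin{cases}\text{minimize } \tfrac12x^TQx+c^Tx\\ \text{subject to } x_i\ge0,\ i=1,2,\ldots,m,\end{cases}\tag{1}$$

where $Q$ is symmetric positive definite. Its solution $x^*$ and multiplier $\lambda^*$ are determined by the *KKT system*

$$\lambda=Qx+c,\qquad x\ge0,\qquad\lambda\ge0,\qquad x^T\lambda=0.\tag{2}$$

Linear independence of the active constraints and the second order sufficient condition always hold for (1). All the problems constructed below also satisfy *strict complementarity*, $x^*+\lambda^*>0$.

Kojima [2] turned (2) into equations by substituting $x_i=u(y_i)$, $\lambda_i=v(y_i)$, where

$$u(y)=\max(0,y)^p,\qquad v(y)=\max(0,-y)^p,\tag{3}$$

with $p=1$. Squares and cubes were used in [3,4]. Moraru [1] introduced a general class of smooth pairs $u,v$ and proved local superlinear convergence of Newton's method under the three regularity conditions above. His tests use $p=3$.

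Since $u$ and $v$ are at our disposal, it is natural to ask: *can they be chosen so that, at least for problem (1), one can tell from which starting points the method converges?*

The closest earlier results are of three kinds:

- For $p=1$ the method is the primal-dual active set method [5]. It can cycle [6,7], but its iterates take finitely many values, so its convergence is decidable. It converges from every starting point if $\|Q-I\|<1/2$ [8].
- Newton's method for polynomials can fail on open sets, and in degree at least four no purely iterative rational algorithm is generally convergent [9]. Its convergence can be undecidable for machines over the reals [10]. That statement concerns real inputs and does not give Turing undecidability for rational ones.
- Turing machines have been simulated by maps designed for the purpose [11], by an analytic map with a noncomputable basin of attraction [12], and by replicator dynamics [13].

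The present paper answers the question in the negative for every pair in Moraru's class that is $C^3$ away from zero (Theorem 1, real data). For the pairs (3) with an integer $p\ge2$, this happens on rational problems with $Q$ arbitrarily close to $I$ (Theorem 2). There the undecidability is caused by the smoothing alone.

We first prescribe the iterates and then recover the problem from a Gram matrix. This idea is familiar from multi-secant updates [14] and performance estimation [15]. The main work is to show that added variables, which must themselves obey the Newton iteration, can make the Gram matrix symmetric and positive definite.

Section 2 reduces the Newton step to scalar maps. Section 3 shows how these maps execute a program. Sections 4 and 5 prove the two theorems. Section 6 contains examples and Section 7 the conclusion.

Below, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $I$ is the identity matrix. The symbol $o(1)$ refers to the limit $L\to\infty$ of an integer parameter of the construction.

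## 2 The Smoothed System and Its Newton Step

The functions $u,v:\mathbb R\to\mathbb R_+$ of [1] have the following properties.

**P1.** $u(y)>0$ exactly when $y>0$, and $v(y)>0$ exactly when $y<0$.

**P2.** $u,v\in C^2(\mathbb R)$.

**P3.** $u'(y)\ne0$ for $y>0$, and $v'(y)\neq0$ for $y<0$.

The fourth property in [1] follows from these. Throughout, either $u,v$ satisfy **P1–P3** and are $C^3$ on $\mathbb R\setminus\{0\}$, or they are given by (3) with an integer $p\ge2$. We write $U(y),V(y)$ for their componentwise application to $y\in\mathbb R^m$. For problem (1), the method of [1] reads as follows.

**Algorithm 1.**

**Step 1.** Choose $x^{(0)},y^{(0)}\in\mathbb R^m$ and $\varepsilon>0$. Put $k=0$.

**Step 2.** Stop if the residual
$$r_k=\max\{\|Qx^{(k)}+c-V(y^{(k)})\|,\ \|U(y^{(k)})-x^{(k)}\|\}$$
is less than $\varepsilon$.

**Step 3.** Take as $(x^{(k+1)},\lambda^{(k+1)},y^{(k+1)})$ the solution of
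$$\begin{cases}\lambda=Qx+c,\\ x=U(y^{(k)})+U'(y^{(k)})(y-y^{(k)}),\\ \lambda=V(y^{(k)})+V'(y^{(k)})(y-y^{(k)}).\end{cases}\tag{4}$$
Increase $k$ by one and return to Step 2.

When we speak of the infinite sequence of iterates, Step 2 is omitted.

Put $\varphi=u-v$. For $y\ne0$ we have $\varphi'(y)>0$, and we define
$$N_z(y)=y-\frac{\varphi(y)-z}{\varphi'(y)},\qquad \psi(y)=\frac{\varphi''(y)}{\varphi'(y)}.$$
We call $z$ the *control*.

**Lemma 1.** ***If $y^{(k)}$ has no zero component, then (4) has a unique solution. The pair $(x^{(k+1)},\lambda^{(k+1)})$ is the only solution of $\lambda=Qx+c$ with $x_i=0$ for $y_i^{(k)}<0$ and $\lambda_i=0$ for $y_i^{(k)}>0$. Moreover,***
$$y_i^{(k+1)}=N_{z_i}(y_i^{(k)}),\qquad z=x^{(k+1)}-\lambda^{(k+1)}.$$

**Proof.** The zero pattern follows from **P1**. It determines $x$ and $\lambda$ because the principal submatrices of $Q$ are nonsingular. Subtracting the last two equations of (4) gives the formula for $y$. ■

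The control $\zeta(y,y')=\varphi(y)+\varphi'(y)(y'-y)$ sends $y$ to $y'$. The map $T_{y,y'}=N_{\zeta(y,y')}$ is $C^2$ away from zero, and
$$T_{y,y'}'(y)=(y-y')\psi(y).\tag{5}$$

Let $\omega(t)$ be $u(t)$ or $v(-t)$. Call $t>0$ *good* for $u$, respectively $v$, if
$$t\omega'(t)>\omega(t),\qquad\omega''(t)>0.$$
Arbitrarily small rational good numbers exist. Indeed, $\omega(t)/t$ is positive and tends to zero as $t\to0$. Hence $g=t\omega'-\omega=t^2(\omega/t)'$ is positive at arbitrarily small points. Apply the mean value theorem between such a point and the preceding zero of $g$. This gives a point where $g>0$ and $g'=t\omega''>0$, and both conditions are open.

Fix a rational $a$ that is good for $u$, with $a=1$ in case (3). A *block* is a composition of twelve maps $T$ along a sequence of nonzero *nominal points*
$$a,\ b_1,\ a,\ b_2,\ \ldots,\ a,\ b_6,\ a.$$
Its *multiplier* is its derivative at the fixed point $a$.

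**Lemma 2.** ***Let $\eta$ be rational and good for $v$, and let $\mu$ be the cube of a positive rational. There is a block with $b_1=-\eta$ and multiplier $\mu$. In case (3) its controls can be taken rational.***

**Proof.** By (5), the round trip $a,b,a$ has derivative
$$R(b)=-(a-b)^2\psi(a)\psi(b).$$
Since $\psi(a)>0>\psi(-\eta)$, we have $R(-\eta)>0$. On $(0,a]$ the function $R$ is continuous and $R(a)=0$. It is unbounded there, because $\int_b^a\psi=\log(\varphi'(a)/\varphi'(b))\to\infty$ as $b\to0$. Thus $R(-\eta)^4R(b)^2=\mu$ for some $b\in(0,a)$.

In case (3), $R(b)=-(p-1)^2(b-1)^2/b$, so
$$R(-\eta)R(1+\eta)^2=\big((p-1)^2\eta\big)^3.\tag{6}$$
Use the points $-\eta,\,1+\eta,\,1+\eta,\,-\eta',\,1+\eta',\,1+\eta'$ with $(p-1)^4\eta\eta'=\mu^{1/3}$. ■

## 3 Execution of Programs

A *program* has finitely many instructions $q$. Each has a factor $\rho_q\in\{\frac13,\frac12,1,2,3\}$ and six successors $\mathrm{next}(q,j)\ne q$, indexed by $j$ modulo 6. A successor is an instruction or "halt". One step is
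$$(q,n)\longmapsto(\mathrm{next}(q,n),\ \rho_qn).$$
We require that every run from the initial instruction with an integer input $n\ge1$ produce only integers.

Minsky [16, Chapter 14] showed that machines acting on one integer, by multiplication and conditional division by 2 and 3, are universal. A conditional division is a test with factor 1 followed by a division, and idle instructions remove self-loops. Hence there is a *universal program*, whose set of halting inputs is complete among recursively enumerable sets.

**Definition.** Problem (1) *simulates* a program if it satisfies strict complementarity and the following holds. There are $\varepsilon_0>0$, a compact set $Y\subset(\mathbb R\setminus\{0\})^m$, and nonempty open boxes $Y_n$ with rational vertices computable from $n$. For every $x^{(0)}$ and every $y^{(0)}\in Y_n$, all $y^{(k)}$ lie in $Y$, and:

- if the program halts on $n$, the iterates converge, $x^{(k)}\to x^*$ and $r_k\to0$;
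- otherwise $r_k\ge\varepsilon_0$ for all $k$.

### 3.1 The graph of a program

Fix a program and a large integer $L$. We build a directed graph, whose vertices are called *states*, from directed paths called *chains*. Each instruction $q$ has:

- one *entry chain* and six *counting chains*, of $12L$ states each, called *long*;
- six *test chains* of 12 states each;
- six *exit chains* of 10 states each.

The entry chain leads to the first counting chain. The $j$-th counting chain leads to the $j$-th test chain, which leads to counting chain $j+1$ modulo 6.

The second state of the $j$-th test chain is a *fork*. It has an additional *exit edge* to the $j$-th exit chain. That chain leads to the entry chain of $\mathrm{next}(q,j)$, or to a halting state $h$, whose only outgoing edge is a loop.

Distances are directed. The construction gives three facts.

**G1.** Every cycle other than the loop contains two long chains.

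**G2.** For $d\le2L$, at most two states lie at distance $d$ from a given state. The successors of those different from $h$ lie at distance $d+1$.

**G3.** A successor of a fork has no other predecessor, and is neither a fork nor $h$.

A run of the program defines an infinite walk. For the step from $(q,n)$, the walk traverses the entry chain of $q$ and then $n$ counting chains, and takes the next exit edge. After halting it repeats the loop.

A *track* assigns to every edge $e$ a sign $\sigma(e)$ and a control $z(e)$. We put
$$(x(e),\lambda(e))=\begin{cases}(z(e),0),&\sigma(e)=+,\\(0,-z(e)),&\sigma(e)=-.\end{cases}$$
A number $y_0$ *follows* the track along a walk $e_0,e_1,\ldots$ if the sequence $y_{k+1}=N_{z(e_k)}(y_k)$ satisfies $\operatorname{sign}y_k=\sigma(e_k)$ for all $k$. We use two kinds of tracks.

### 3.2 Registers

As is usual in simulations by dynamical systems, an integer will be stored as the exponent of a small quantity. The following choices do not depend on $L$.

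Put $M=8^6$. By Lemma 2, fix blocks $F_\rho$ with multipliers $M^{-\rho}$ for $\rho\in\{-1,0,\frac13,\frac12,1,2,3\}$.

The map $T_{a,a}$ is called a *pause*. By (5), there is an interval $W=(a-\delta_0,a+\delta_0)$, with $\delta_0<a$ rational, on which
$$|T_{a,a}(y)-a|\le|y-a|^2/(2\delta_0).\tag{7}$$
Choose a compact neighborhood $W_0\subset W$ of $a$ that every $F_\rho$ maps into $W$, with all intermediate values having their nominal signs.

Sternberg's theorem [17] states that a $C^2$ map of the line is $C^1$ conjugate to its linear part near a fixed point with derivative greater than one. Thus
$$F_{-1}(\chi(t))=\chi(Mt),\qquad\chi(0)=a,\quad\chi'(0)=1,\tag{8}$$
for a local $C^1$ diffeomorphism $\chi$. Choose $\tau_0>0$ such that (8) holds for $0\le Mt\le2\tau_0$, $\chi([0,2\tau_0])\subset W_0$, and $T_{a,0}(\chi(\tau_0))>0$. The last condition can be met because $T_{a,0}(a)=0$ and $T_{a,0}'(a)=a\psi(a)>0$.

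Take a rational $\eta$, good for $v$, so small that $T_{a,-\eta}(\chi(\tau_0))>0$. Since $\eta$ is good,
$$z_*:=\zeta(-\eta,a)>0.$$
As $T_{a,-\eta}(\chi(0))<0$, continuity gives a rational $\tau\in(0,\tau_0)$ with
$$b':=T_{a,-\eta}(\chi(\tau))>0,\qquad u(b')<z_*.$$
Then $b'':=N_{z_*}(b')>b'$. Choose a rational $z_{**}$ with $N_{z_{**}}(b'')\in W$. Finally, let the *probe* be a block with $b_1=-\eta$ and multiplier 1.

Now put $K=M^L$. Each fork $(q,j)$ has one track, called a *register* of $q$. On the chains of an instruction $q$, the registers receive the controls of the following maps, one step per state.

| Chain of $q$ | Registers of $q$ | All other registers |
|---|---|---|
| entry | $F_{-1}$, $L$ times | $12L-1$ pauses, then $T_{a,a+\tau/K}$ |
| counting | $F_{-1}$, $L$ times | $F_{\rho_q}$, $L$ times |
| $j$-th test | $(q,j)$: the probe; the other five: $F_0$ | $F_0$ |
| $j$-th exit | $(q,j)$: $N_{z_{**}}$, then nine pauses; the other five: last ten steps of $F_0$ | last ten steps of $F_0$ |

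At $h$ all registers pause. At a step of a block, the sign is that of the nominal point from which the step starts. At other steps it is $+$. The single exception is that a register has sign $+$ on the exit edge of its own fork. Its values on the two edges leaving that fork are therefore
$$(x,\lambda)=(z_*,0)\ \text{ on the exit edge},\qquad(x,\lambda)=(0,-z_*)\ \text{ on the other edge}.\tag{9}$$
At any other fork it has the same values on both edges.

### 3.3 Profiles

A *profile* is a real function $w$ on the states such that every cycle contains an edge $s\to s'$ with $w(s)=w(s')$. By **G1**, it suffices to have such an edge in all long chains but one. Every profile listed in Sections 4 and 5 meets this condition.

For $e=(s\to s')$ put
$$\begin{aligned}x_w(e)&=u(w(s))+u'(w(s))\,(w(s')-w(s)),\\ \lambda_w(e)&=v(w(s))+v'(w(s))\,(w(s')-w(s)),\end{aligned}\tag{10}$$
and $z_w=x_w-\lambda_w$. If $w$ has no zeros, these are the functions of the track with sign $\operatorname{sign}w(s)$ and control $\zeta(w(s),w(s'))$. We call it a *profile track*.

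The profiles form a finite union of rational subspaces, each containing the constants. Rational profiles without zeros are dense in each subspace, and (10) is continuous in $w$. Hence non-strict inequalities valid for rational profile tracks extend to all profiles.

### 3.4 Correctness

**Lemma 3.** ***Let $L$ be large. For each register or profile track there are a compact subset of $\mathbb R\setminus\{0\}$ and open intervals with rational endpoints computable from $n$, with the following property. Every point of the $n$-th interval follows the track along the walk of input $n$ and stays in the compact set. If the walk reaches $h$, the sequence converges to $a$, respectively to $w(h)$.***

**Proof.** *Profiles.* Let $S$ be the number of states. A walk of $S$ edges contains a cycle. By (5), the composition along it has derivative zero at the value of $w$ at its first state. There are finitely many such walks. So, on intervals of a common small radius, all these compositions halve the distance to $w$, and the intermediate values differ from $w$ by at most $|w|/2$. Any small rational interval around the initial value of $w$ will do.

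*Registers.* Say that $y$ has *level* $\ell$ and *error* $\Delta$ if
$$y=a+\tau K^{-\ell}\exp\Delta.$$
We prove the following invariant. When the step from $(q,n)$ begins, the registers of $q$ have level $n+1$ and error $o(1)$, and all others lie in $W$. The error bound is uniform over all runs and steps. Initially we take the interval $|y-a-\tau K^{-n-1}|<\tau K^{-n-1}/L$ for the registers of the initial instruction, and $W$ for the others.

By (7), the $12L-1$ pauses of an entry chain bring any point of $W$ within $o(1/K)$ of $a$. Also
$$T_{a,a+\tau/K}(y)=T_{a,a}(y)+\frac{\varphi'(a)}{\varphi'(y)}\,\frac\tau K .$$
So each register not belonging to $q$ is reset to level 1 with error $o(1)$, whatever its history.

Apart from errors, $L$ applications of $F_\rho$ add $\rho$ to the level, while $F_0$ and the probe preserve it. After $i$ counting chains, the registers of $q$ therefore have level $n-i$ and the others have level $1+\rho_qi$.

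To bound the errors, note that each of our eight blocks $F$ satisfies, for small $d>0$,
$$F(a+d)=a+F'(a)\,d\exp\Delta,\qquad|\Delta|\le Cd,$$
with nominal signs throughout. Follow a register from its initialization or reset until it is reset again or enters the last counting chain traversed in its own instruction. Its error-free deviations from $a$, taken at the starts of blocks, never exceed $\tau/K$. They first decrease and then increase geometrically, by factors of at least 64. In each of the two phases a value occurs at most twice. Their sum is thus at most $5\tau/K$. While the total error is at most 1, the actual deviations are at most three times the error-free ones. By induction, the accumulated error is at most $15C\tau/K=o(1)$.

In particular, for $i<n$ the probed register has level at least 1 and is negative at its fork, as the track requires.

At the start of the $n$-th counting chain, the registers of $q$ equal $\chi(t)$ with $t=\tau K^{-1}(1+o(1))$. By (8), they are in $W_0$ after every block and finish at $\chi(\tau)+o(1)$. The probed register then takes the positive values $b'+o(1)$ and $b''+o(1)$, enters $W$, and stays there. The other five are mapped into $W$ by $F_0$. All remaining registers, including those of $\mathrm{next}(q,n)$, have level $\rho_qn+1$. This proves the invariant.

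All the values lie in a fixed compact set avoiding zero. Convergence at $h$ follows from (7). ■

In case (3), $\varphi$ is odd. Lemma 3 then also holds for the *negative* $(-\sigma,-z)$ of a track, with all values negated. Negation interchanges $x$ and $\lambda$.

**Lemma 4.** ***Take a list of $m$ tracks covered by Lemma 3, with repetitions allowed, and let $\mathbf x(e),\boldsymbol\lambda(e)\in\mathbb R^m$ be the vectors of their values. Suppose that the $\mathbf x(e)$ are distinct, that $Q$ is symmetric positive definite, and that***
$$\boldsymbol\lambda(e)=Q\mathbf x(e)+c\quad\text{for every edge }e.\tag{11}$$
***Then problem (1) simulates the program.***

**Proof.** Let $Y_n$ be the product of the intervals from Lemma 3. If $y^{(k)}$ has the signs of the edge $e_k$, then Lemma 1 and (11) show that Algorithm 1 applies the controls of $e_k$. By induction, each coordinate follows its track.

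Let $y^*$ be the vector of the limit values named in Lemma 3. It has no zero component, and on the loop $(\mathbf x,\boldsymbol\lambda)=(U(y^*),V(y^*))$. This pair solves (2) with strict complementarity, and halting runs converge to it.

In the other runs, $y^{(k)}$ stays in a fixed compact set of vectors that have the signs of edges $e$ other than the loop. If $QU(y)+c=V(y)$ at such a vector, then $\mathbf x(e)=U(y)=x^*$, contrary to distinctness. Hence $\|QU(y)+c-V(y)\|$ has a positive lower bound on this set. At $y=y^{(k)}$ it is at most $(1+\|Q\|)r_k$. ■

## 4 Undecidability for General Smoothing Functions

Let $1_e$ be the indicator of an edge $e$. For a state $s$, or a set of states, let $1_s$ be the indicator of the edges leaving it. Linear combinations of the $1_s$ are called *state functions*.

**Lemma 5.** ***Let $L$ be large. Let $\Gamma$ be a bilinear form on functions of the edges that vanishes when either argument is constant. Suppose that $\Gamma(f,f)\ge0$ for all $f$, and $\Gamma(x_w,\lambda_w)\le0$ for all profiles $w$. Then $\Gamma$ is symmetric. If also $\Gamma(x,\lambda)\le0$ for every register, then $\Gamma=0$.***

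**Proof.** We list only the nonzero values of each profile. Interchanging the values $a$ and $-\eta$ gives the *mirror* argument, in which the two arguments of $\Gamma$ change places.

*Part 1: signs on states.* Let $\alpha\ne\beta$ be states other than $h$, and put $w(\alpha)=a$, $w(\beta)=-\eta$. Since $a$ and $\eta$ are good, $x_w$ and $\lambda_w$ are negative multiples of $1_\alpha$ and $1_\beta$, unless one state is a fork and the other is its successor.

If $\alpha$ is such a fork, the two values of $x_w$ differ by $u'(a)\eta$. We then normalize $\lambda_w$ and replace $\eta$ by good numbers tending to zero. If $\beta$ is the fork, we do the same with $x_w$ and $a$. In all cases,
$$\mu_{\alpha\beta}:=-\Gamma(1_\alpha,1_\beta)\ge0 .$$

For $\alpha=h$ the same profile has $x_w=u(a)1_h$, so $\Gamma(1_h,1_\beta)\ge0$. Also $\Gamma(1_h,1_h)\ge0$, and all these numbers sum to zero. Hence they vanish. By the mirror argument, so do all $\Gamma(1_\beta,1_h)$.

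*Part 2: vanishing on states.* Suppose that $\mu=\max_{\alpha\neq\beta}\mu_{\alpha\beta}$ is positive and is attained at $(\alpha,\beta)$. By **G1** and the mirror argument, we may assume that the distance from $\alpha$ to $\beta$ exceeds $L+1$.

If $\beta$ is a fork with successor $\alpha$, let $A_0$ consist of both its successors. Otherwise let $A_0=\{\alpha\}$. Let $A_d$ be the set of states at distance $d$ from $A_0$. For $1\le\ell\le L$, put $w=a$ on $A_0\cup\dots\cup A_\ell$ and $w(\beta)=-\eta$.

By **G1–G3**, $\lambda_w$ is a negative multiple of $1_\beta$. Up to a multiple of $1_h$,
$$x_w=u(a)\Big(\sum_{d<\ell}1_{A_d}-\kappa1_{A_\ell}\Big),\qquad\kappa=\frac{au'(a)-u(a)}{u(a)}>0.$$
The numbers $m_d=-\Gamma(1_{A_d},1_\beta)$ lie in $[0,2\mu]$, and
$$m_0\ge\mu,\qquad m_0+\dots+m_{\ell-1}\le\kappa m_\ell .$$
Thus $m_\ell\ge\mu/\kappa$ for $1\le\ell\le L$. Taking $\ell=L$ gives $L-1\le2\kappa^2$, which is false for large $L$.

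So $\mu=0$. Since the row sums vanish, $\Gamma$ vanishes on all pairs of state functions.

*Part 3: forks.* If $g$ is a state function, nonnegativity of $\Gamma(f+tg,f+tg)$ for all $t$ gives
$$\Gamma(f,g)+\Gamma(g,f)=0.\tag{12}$$
Let $s$ be a fork and $\beta\ne s$. Choose an edge $e=(s\to s')$ with $s'\neq\beta$, and put $w(s)=w(s')=a$, $w(\beta)=-\eta$.

Then $x_w$ is a positive multiple of $1_e$ plus a state function. The function $\lambda_w$ is a multiple of $1_\beta$, positive if $\beta=h$ and negative otherwise. Together with the mirror argument, this shows that $\Gamma(1_e,1_\beta)$ and $\Gamma(1_\beta,1_e)$ are both nonpositive or both nonnegative. By (12) they vanish. By Part 2, the same holds for the other edge leaving $s$.

Now let $e,e'$ leave different forks. Put $w=a$ at both ends of $e$ and $w=-\eta$ at both ends of $e'$. This gives $\Gamma(1_e,1_{e'})\le0$. The sum over the two edges $e$ leaving a fork is zero, so both terms vanish.

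The matrix $\Gamma(1_e,1_{e'})$ is therefore block diagonal, with one block for each state and with zero row and column sums. Its only possible nonzero blocks are at forks, and they have the form
$$\gamma_s\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\gamma_s\ge0.$$
Hence $\Gamma$ is symmetric. By (9), the register of the fork $s$ has $\Gamma(x,\lambda)=\gamma_sz_*^2$, which proves the last claim. ■

**Theorem 1.** ***Let $u,v$ satisfy Properties P1–P3 and be $C^3$ on $\mathbb R\setminus\{0\}$. Every program is simulated by a problem (1) with real data. In particular, for one fixed problem (1), the set of rational starting points from which Algorithm 1 converges to the solution is undecidable.***

**Proof.** Let $\mathcal H$ be the space of functions $\xi$ of the edges with sum zero. Associate with each track the bilinear form
$$G(\xi,\xi')=(x^T\xi)(\lambda^T\xi')\quad\text{on }\mathcal H.$$
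We seek a list of tracks whose forms have a symmetric positive definite sum.

Let $\mathcal K$ be the convex cone generated by the forms of the registers, the forms of the rational profile tracks, and all symmetric negative semidefinite forms. A linear functional that is nonpositive on $\mathcal K$ is represented by a form $\Gamma$ satisfying all hypotheses of Lemma 5, and so is zero. By separation, $\mathcal K$ is the space of all bilinear forms on $\mathcal H$.

This will give real weights. To pass to integer weights, we need a way to correct small asymmetries. Consider the skew parts of the derivatives
$$\frac d{dt}G_{w+tw'}\Big|_{t=0},$$
where $w,w'$ are rational and lie in a common subspace of profiles, and $w$ has no zeros. We claim that they span all skew forms.

Otherwise a nonzero skew $\Gamma$ annihilates them. By **P2**, the function $w\mapsto\Gamma(x_w,\lambda_w)$ is $C^1$. On each subspace of profiles its derivative vanishes on a dense set, so it equals its value $0$ at $w=0$. Lemma 5 then says that $\Gamma$ is symmetric, a contradiction.

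Choose pairs $(w_j,w_j')$ that give a basis of the skew forms, and put
$$G^0(t)=\sum_jG_{w_j+t_jw_j'}.$$
The map from $t$ to the skew part of $G^0(t)$ is a local diffeomorphism at $t=0$.

The Euclidean scalar product minus $G^0(0)$ belongs to $\mathcal K$. Hence $G^0(0)+\sum_i\nu_iG_i$ is symmetric positive definite for finitely many tracks and weights $\nu_i\ge0$. Replace the $\nu_i$ by close nonnegative rationals, and choose a small $t$ that cancels the resulting skew part. Positive definiteness persists, and the perturbed profiles still have no zeros. Multiplying by a common denominator gives the desired list, with repetitions.

Fix an edge $e_0$. Let $X$ and $\Lambda$ have the columns $\mathbf x(e)-\mathbf x(e_0)$ and $\boldsymbol\lambda(e)-\boldsymbol\lambda(e_0)$, for $e\ne e_0$. Then $X^T\Lambda$ is symmetric positive definite. In particular, $X$ has full column rank and the $\mathbf x(e)$ are distinct. As in [14], put
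$$Q=\Lambda(X^T\Lambda)^{-1}\Lambda^T+\big(I-X(X^TX)^{-1}X^T\big),\qquad c=\boldsymbol\lambda(e_0)-Q\mathbf x(e_0).$$
Both terms of $Q$ are symmetric positive semidefinite. A common null vector has the form $X\xi$ with $\Lambda^TX\xi=0$, and so is zero. Since $QX=\Lambda$, relation (11) holds and Lemma 4 applies.

For the last assertion, take a universal program and start at $x^{(0)}=0$, with $y^{(0)}$ the center of $Y_n$. ■

**Remark 1.** Theorem 1 also shows that each of these smoothings fails, on some strictly convex problem, from an open set of starting points. The failing iterates stay away from the singular set, where some $y_i=0$.

## 5 Hessians Close to the Identity

In this section $u,v$ are given by (3) with an integer $p\ge2$. With $\theta=1-1/p$,
$$N_z(y)=\theta y+\frac z{p|y|^{p-1}}.$$
For $z>0$ this map sends $(-\infty,0)$ onto $\mathbb R$. Working backwards, we can therefore make a profile negative on consecutive states of a chain, with any prescribed positive controls there and with value 1 at the next state.

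**Lemma 6.** ***Fix $\gamma>0$ and let $L$ be large. Let $|\cdot|$ be the seminorm of a symmetric positive semidefinite form on functions of the edges. Suppose that it vanishes on constants and that***
$$\gamma|\lambda_w|\le|z_w|\quad\text{for all profiles }w.\tag{13}$$
***Then it vanishes on all state functions.***

**Proof.** A *segment* is a set of consecutive states of a long chain, or a single state other than $h$. Let $D$ be the maximum of $|1_J|$ over all segments $J$. We show that $D\le o(1)D$, uniformly in the seminorm.

*Part 1: a segment is controlled by the states before it.* Let $J$ start at $s$. Put $w=0$ at the predecessors of $s$, and at any fork immediately preceding one of them. Take $w<0$ on $J$ with all controls equal to 1, and put $w=1$ elsewhere.

Then $\lambda_w=-1_J$. The control is $0$ at the zeros of $w$, and $1-p$ on edges from the value 1 to the value 0. These edges do not leave forks. All other controls are 1. By (13),
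$$|1_J|\le\frac p\gamma\sum_{s':\ 1\le\operatorname{dist}(s',s)\le3}|1_{s'}|.\tag{14}$$

*Part 2: the end of a long chain is small.* We use the Hilbert space case of James's characterization of super-reflexivity [18], and include its proof.

Number the states of a long chain $1,\ldots,12L$. Let $g_j=1_{\{1,\ldots,j\}}$, so that $|g_j|\le D$. Take the largest $l$ with $4^l\le12L-3$. Bisect the index set $\{1,\ldots,4^l\}$ repeatedly, for $l$ rounds, and form the mean of the $g_j$ over each part.

By the parallelogram law, one round increases the average squared seminorm of these means by a quarter of the average squared distance between the means of sibling halves. The total increase is at most $D^2$. So two sibling halves, of a common length $d\ge2^l$, have means whose difference $f$ satisfies
$$|f|\le2D/\sqrt l .$$
If the second half starts at $i$, this difference is the tent function
$$f(j)=\max(0,\,1-|j-i|/d)$$
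on the chain, and zero elsewhere.

For each $k\in\{12L-3,\ldots,12L\}$ define a profile as follows:

- $w=1$ up to the state $i-d$, after the state $k$, and off the chain;
- $w(j+1)=N_{1-f(j)}(w(j))$ for $i-d\le j\le i-2$;
- $w(i)=0$;
- $w<0$ on $i+1,\ldots,k$, with the controls $1-f$.

Then $z_w=1-f$, except at the state $i-1$. There the control is $-(p-1)w(i-1)^p$ instead of $1/d$.

This exception is small. Write $z_j=(i-j)/d$. The arithmetic-geometric mean inequality gives $N_z(y)\ge z^{1/p}$ for $y,z>0$. Hence $w(j)\ge z_j^{1/p}$ for $i-d\le j\le i-1$, and
$$w(j+1)\le\theta w(j)+z_j^{1/p}/p\qquad(i-d\le j\le i-2).$$
It follows that
$$w(i-1)\le\theta^{d-1}+\frac1p\sum_{j\ge0}\theta^j\Big(\frac{j+2}d\Big)^{1/p}=O(d^{-1/p}).$$
Thus $|z_w|\le2D/\sqrt l+O(D/d)=o(1)D$. By (13), also $|\lambda_w|\le o(1)D$.

The tent vanishes on the last three states of the chain. Subtracting the functions $\lambda_w$ for consecutive values of $k$ therefore gives $|1_s|\le o(1)D$ for each of these states.

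*Part 3: propagation.* Apply (14) successively to the states of the test and exit chains. Their number does not depend on $L$, so each has $|1_s|\le o(1)D$. Then (14) gives $|1_J|\le o(1)D$ for every initial segment of every long chain. Any other segment of a long chain is a difference of two initial segments.

Hence $D\le o(1)D$, and $D=0$ for large $L$. Finally, $1_h=1-\sum_{s\ne h}1_s$. ■

**Theorem 2.** ***Let $u,v$ be given by (3) with an integer $p\ge2$, and let $0<\delta<1$. Every program is simulated by a problem (1) with rational $Q,c$ and $\|Q-I\|\le\delta$.***

**Proof.** Put $\gamma=\delta/3$. Associate with each register and each rational profile track the quadratic form
$$\gamma^2(\lambda^T\xi)^2-(z^T\xi)^2,\qquad\xi\in\mathcal H.$$
We claim that some nonnegative combination of these forms is positive definite.

Otherwise, separation from the positive definite cone gives a nonzero seminorm of the kind in Lemma 6, with $\gamma|\lambda|\le|z|$ for all these tracks. By density it satisfies (13), so it vanishes on state functions. The control of a register is a state function, so $|\lambda|=0$ for every register. By (9), this $\lambda$ equals $z_*1_e$ plus a state function, where $e$ is its exit edge. State functions and indicators of exit edges span all functions. The seminorm is therefore zero, which proves the claim.

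Positive definiteness is an open condition, so the weights can be taken rational, and then integral. We obtain a list of tracks with rational values. Its matrices $X,\Lambda$, defined as in Theorem 1, satisfy
$$\|(X-\Lambda)\xi\|<\gamma\|\Lambda\xi\|\quad\text{for all }\xi\ne0.$$
Consequently $\|(X+\Lambda)\xi\|\ge\|\Lambda\xi\|>0$.

Let $B$ be the matrix that satisfies $B(X+\Lambda)=X-\Lambda$ and vanishes on the orthogonal complement of the range of $X+\Lambda$. It is rational, and $\|B\|\le\gamma$.

Append to the list the negative of each track. The new matrices are
$$\hat X=\begin{pmatrix}X\\ \Lambda\end{pmatrix},\qquad\hat\Lambda=\begin{pmatrix}\Lambda\\X\end{pmatrix}.$$
Define $\hat B$ by
$$\hat B(g,g)=(Bg,-Bg),\qquad\hat B(g,-g)=(B^Tg,B^Tg).$$
This matrix is rational and symmetric, $\|\hat B\|\le\gamma$, and $\hat B(\hat X+\hat\Lambda)=\hat X-\hat\Lambda$. Therefore
$$Q=(I+\hat B)^{-1}(I-\hat B)$$
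is rational and symmetric, and
$$Q\hat X=\hat\Lambda,\qquad\|Q-I\|\le\frac{2\gamma}{1-\gamma}\le\delta.$$
In particular, $Q$ is positive definite. The matrix $\hat X$ has full column rank. Define $c$ as before and apply Lemma 4. ■

**Corollary 1.** ***For every integer $p\ge2$ and every $\delta\in(0,\frac12)$ there is a rational problem (1), with $\|Q-I\|\le\delta$, that has the following properties.***

1. ***The unsmoothed Newton method, given by (3) with exponent 1, solves it in finitely many steps from every starting point.***
2. ***With exponent $p$ and any sufficiently small rational $\varepsilon>0$, the set of rational starting points for which Algorithm 1 stops is complete among recursively enumerable sets.***
3. ***No computable function of the bit length of the starting point bounds the number of iterations in the runs that stop.***

**Proof.** Apply Theorem 2 to a universal program. With exponent 1 the equation is $(Q-I)\max(0,y)+y+c=0$. For $\|Q-I\|<1/2$, its semismooth Newton iterates converge from every starting point [8]. They take finitely many values, which gives the first claim.

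The iterates for exponent $p$ are rational, so the stopping set is recursively enumerable. For $\varepsilon\le\varepsilon_0$, the run from $x^{(0)}=0$ and the center of $Y_n$ stops exactly when the program halts on $n$. This proves the second claim. A computable iteration bound would decide the stopping set, which proves the third. ■

## 6 Test Examples

The examples use $p=3$, as in the tests of [1], and can be checked by hand. Here
$$N_z(y)=\tfrac13(2y+z/y^2),\qquad\zeta(y,y')=y^2(3y'-2y).$$

**Example 1. (Counting.)** Two instances of (6) are:

| Nominal points | Controls | Derivative at 1 |
|---|---|---|
| $1,-\frac12,1,\frac32,1,\frac32,1$ | $-\frac72,\,1,\,\frac52,\,0,\,\frac52,\,0$ | $8$ |
| $1,-\frac18,1,\frac98,1,\frac98,1$ | $-\frac{19}8,\,\frac{13}{256},\,\frac{11}8,\,\frac{243}{256},\,\frac{11}8,\,\frac{243}{256}$ | $\frac18$ |

To first order, they decrease and increase by one an integer $n$ stored as $y=1+\tau8^{-n}$.

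**Example 2. (Why additional tracks are needed.)** Prescribe the cycle
$$(1,1,-1)\to(1,-1,1)\to(-1,1,1)\to(1,1,-1).$$
Its first two steps require
$$x=(1,-5,0),\quad\lambda=(0,0,-5),\qquad x'=(-5,0,1),\quad\lambda'=(0,-5,0).$$
Since $(x-x')^T(\lambda-\lambda')=-20$, no problem (1) in these three variables produces the cycle. The profile tracks of Sections 4 and 5 remove obstructions of this kind.

## 7 Conclusion

No pair in Moraru's class that is $C^3$ away from zero makes the convergence of the undamped Newton method decidable on all strictly convex quadratic programs. For equal integer powers $p\ge2$, undecidability occurs on rational problems with condition number arbitrarily close to one, which the unsmoothed method always solves. The reason is that a smooth step retains the magnitudes of the auxiliary variables, whereas the unsmoothed step retains only their signs.

The results concern exact arithmetic and full Newton steps. The simulation tolerates small changes of the starting point, but no stability under changes of $Q$ and $c$ is claimed. The constructed problems are very large, and the least dimension in which undecidability occurs is left open.
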